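\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\avg}{avg}

\title{Halving Is Enough: A Short Convergence Proof\\ for Shuffle-Exchange SGD}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shuffle-Exchange SGD (SESGD), introduced by Yang et al.\ in 2020, splits $n$ workers into $k$ random groups at every iteration and averages parameters inside each group. Convergence proofs for such methods usually control the distance between workers by a recursion or a geometric series. We show that the SESGD theorem needs neither. A shuffle at least halves the expected variance of the workers, and this allows the textbook proof for serial SGD to be run on a single function: the loss at the mean plus a multiple of the variance. The proof fits on a page. It gives the theorem with its original constants and removes the learning-rate condition that depends on $n$ and $k$.
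\end{abstract}

\section{Introduction}

Decentralized training saves communication by letting each worker average with only a few others. In SESGD \cite{yang}, these few form a group that is drawn afresh at every iteration. Yang et al.\ show that, for an $L$-smooth loss $f$ with stochastic gradients bounded by $M$, the mean iterate is $\epsilon$-stationary on average after $4(f(x_0)-f^\star)/(\eta\epsilon)$ iterations with learning rate
\begin{equation}\label{eq:rate}
\eta=\min\left\{\frac{\epsilon}{4LM^2},\ \frac{\sqrt{\epsilon}\,(n-k)}{4(nk-k)LM}\right\}.
\end{equation}

Earlier work handles the disagreement between workers in two main ways. The first bounds it over time and inserts the bound into a descent inequality. This is the route of \cite{yang} and of the general analyses \cite{lian,choco,unified,elastic,takezawa}. The second adds a multiple of a one-step recursion for the disagreement to the descent inequality, which gives a Lyapunov function. A recent example that covers random pairings is \cite{gasloc}.

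Both approaches are designed to cope with slow mixing, but SESGD never mixes slowly. Its groups have at least two members, so the variance $V$ of the workers' parameters satisfies
\begin{equation}\label{eq:half}
\E\,V(\text{after a shuffle})\le\tfrac12\,V(\text{before it})
\end{equation}
for all $n$ and $k$. We build the proof on \eqref{eq:half}. Our contributions are these:
\begin{enumerate}
\item We prove the theorem of \cite{yang} with one descent step on one $L$-smooth function, without a separate estimate of how far the workers drift apart.
\item We obtain a bound valid for every $\eta>0$, which shows that the second entry in \eqref{eq:rate} can be dropped.
\item We show that the gradient bound must be read as a second-moment bound, which is how the proof in \cite{yang} uses it.
\end{enumerate}

\section{Background And Motivation}

This section recalls the known ideas that we use and explains how they fit together.

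\subsection{Descent for Serial SGD}

If $\nabla f$ is $L$-Lipschitz, integration along a segment gives
\begin{equation}\label{eq:descent}
f(x-\eta g)\le f(x)-\eta\langle\nabla f(x),g\rangle+\tfrac{L\eta^2}{2}\|g\|^2 .
\end{equation}
The analysis of serial SGD takes expectations in \eqref{eq:descent} and sums over iterations \cite{ghadimi}. Applying such an argument to a loss with a disagreement penalty is also an established idea. For a fixed mixing matrix, decentralized gradient descent is gradient descent on a penalized sum of local losses \cite{yuan}.

\subsection{Averaging in Random Groups}

A random group is a sample without replacement, and \eqref{eq:half} is a weak form of the classical formula for the variance of a sample mean \cite{cochran}. Random groups were analyzed for hierarchical SGD in \cite{hsgd}. Ryabinin et al.\ \cite{moshpit} observed that even random pairs contract the variance at a rate independent of $n$. The closest general result is that of de Vos et al.\ \cite{epidemic}, whose EL-Oracle method becomes SESGD when its random regular graph is a union of cliques. Their contraction factor is then $(k-1)/(n-1)$. We claim no novelty for \eqref{eq:half}, and prove it only to be self-contained.

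\subsection{Avoiding the Consensus Recursion}

Write $\avg$ for $\frac1n\sum_{i=1}^n$. For $X=(x_1,\dots,x_n)\in(\mathbb{R}^d)^n$, put $\bar x=\avg x_i$ and $V(X)=\avg\|x_i-\bar x\|^2$. Define
\begin{equation}\label{eq:potentials}
\Phi(X)=f(\bar x)+L\,V(X),\qquad \Psi(X)=f(\bar x)+\tfrac L2\,V(X).
\end{equation}
By \eqref{eq:half}, the expected value of $\Phi$ after a shuffle is at most the value of $\Psi$ before it. The mean and the deviations from it are orthogonal components of $X$, so $\Psi$ is $L$-smooth for the norm $(\avg\|x_i\|^2)^{1/2}$. The $n$ local steps can therefore be treated as a single step on $\Psi$. The remainder $\Phi-\Psi=\frac L2V$ pays for the error caused by the workers standing at different points.

\section{Shuffle-Exchange SGD}

We now state the algorithm of \cite{yang} and our results. Appendix~\ref{app:proof} contains the full proofs.

\subsection{Shuffle-Exchange}

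The goal is to minimize $f=\avg f_i$ on $\mathbb{R}^d$, where $f\ge f^\star$. All workers start at $x_0$. At iteration $t$, worker $i$ draws a sample $\xi_{i,t}\sim\mathcal D_i$, independently of earlier iterations, and computes $g_{i,t}=\nabla f_i(x_{i,t};\xi_{i,t})$. The workers are then split uniformly at random into $k<n$ labelled groups of size $n/k$, independently of everything so far. The update is
\begin{equation}\label{eq:update}
\hat x_{i,t}=x_{i,t}-\eta g_{i,t},\qquad
x_{i,t+1}=\frac kn\sum_{j\text{ in the group of }i}\hat x_{j,t}.
\end{equation}
We call the second step a \emph{shuffle}. The group size $n/k$ is an integer larger than $1$, so $k/n\le\frac12$.

\begin{lemma}\label{lem:shuffle}
If $Y'$ is a shuffle of a fixed $Y\in(\mathbb{R}^d)^n$, then $\bar y'=\bar y$ and $\E V(Y')\le\frac kn V(Y)\le\frac12V(Y)$.
\end{lemma}

\subsection{Convergence Guarantee}

We assume that there are $L,M>0$ such that, for all $i$ and all $x,y\in\mathbb{R}^d$:
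\begin{enumerate}
\item (Unbiased) $\E_{\xi\sim\mathcal D_i}\nabla f_i(x;\xi)=\nabla f_i(x)$.
\item ($L$-smooth) $\|\nabla f_i(x)-\nabla f_i(y)\|\le L\|x-y\|$.
\item (Bounded gradient) $\E_{\xi\sim\mathcal D_i}\|\nabla f_i(x;\xi)\|^2\le M^2$.
\end{enumerate}
These are the assumptions of \cite{yang} in the form in which its proof uses them. They are printed there without the index $i$, which is the special case $f_i=f$. The third is also printed without the squares, a point we return to in Section~\ref{sec:analysis}. Minibatch averages inherit Assumptions 1 and 3, so minibatches are covered.

\begin{lemma}\label{lem:main}
Under Assumptions 1--3, for every $\eta>0$ and every integer $T\ge1$,
\begin{equation}\label{eq:main}
\frac1T\sum_{t=0}^{T-1}\E\|\nabla f(\bar x_t)\|^2\le\frac{f(x_0)-f^\star}{\eta T}+\frac52\,\eta LM^2 .
\end{equation}
\end{lemma}

\begin{theorem}\label{thm:main}
Let Assumptions 1--3 hold and let $\epsilon>0$. Take any $0<\eta\le\epsilon/(4LM^2)$, for instance the rate \eqref{eq:rate}. Then every positive integer $T\ge4(f(x_0)-f^\star)/(\eta\epsilon)$ satisfies
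\[
\frac1T\sum_{t=0}^{T-1}\E\|\nabla f(\bar x_t)\|^2\le\epsilon .
\]
\end{theorem}

With the rate \eqref{eq:rate}, this is Theorem 1 of \cite{yang}.

\section{Results Analysis}\label{sec:analysis}

\paragraph{Comparison of proofs.}
The proof in \cite{yang} computes the probability that two workers are separated and bounds their distance by a geometric series over past iterations. It then inserts this bound into the descent inequality and balances three error terms. As written, its distance estimate counts differences of group gradients, but not the parameters brought in by other group members, so that step needs a further argument.

A consensus recursion of the usual kind \cite{unified} can supply that argument. The recursion must be derived and then either solved, or weighted and added to the descent inequality as in \cite{gasloc}, which is the proof closest in form to ours. Our proof has no such recursion, and at no point is $V(X_{t+1})$ bounded in terms of $V(X_t)$. It also needs no mixing matrix, no exact contraction factor, and no condition on $\eta$ before the last line. What makes this possible is the pair \eqref{eq:potentials}. Beyond the serial argument, only Lemma~\ref{lem:shuffle}, the expansion of a variance, Cauchy--Schwarz and one completed square remain.

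\paragraph{Comparison of convergence.}
Let $C=k(n-1)/(n-k)$. When $\epsilon>M^2/C^2$, Theorem~\ref{thm:main} permits a larger learning rate than \eqref{eq:rate}, and hence fewer iterations. Otherwise the two rates agree. Our proof also applies unchanged to groups of prescribed unequal sizes, each taking its own average, provided $k\le n/2$.

The bound \eqref{eq:main} replaces the intermediate lemma of \cite{yang} and is not comparable with it. It has half the first term and no term in $n$ or $k$, but a larger coefficient on $\eta LM^2$. The longer analyses \cite{unified,epidemic} obtain a speedup in $n$ under weaker noise assumptions. Neither the theorem of \cite{yang} nor ours asserts such a speedup.

\paragraph{Role of the second moment.}
The proof in \cite{yang} bounds the expected squared norm of the averaged stochastic gradient by $M^2$, so it uses Assumption 3 with the squares. No proof can work from the first moment alone. Heavy tails are a known obstacle for SGD \cite{zhang}, and Appendix~\ref{app:moment} gives an example for the present setting.

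\begin{proposition}\label{prop:moment}
If Assumption 3 is weakened to $\E\|\nabla f_i(x;\xi)\|\le M$, then Theorem~\ref{thm:main} is false for every $n$ and $k$, even with the rate \eqref{eq:rate}.
\end{proposition}

\section{Conclusion}

A shuffle at least halves the expected variance, and the loss at the mean plus $L/2$ times the variance is $L$-smooth. These two facts reduce the convergence theorem for SESGD to the argument for serial SGD. The resulting learning rate depends on neither the number of workers nor the number of groups.

\section*{Broader Impact}

This is a theoretical note about an existing algorithm. A shorter proof makes its guarantee easier to check and to teach.

\newpage
\appendix

\section{Convergence Guarantee}\label{app:proof}

\begin{proof}[Proof of Lemma~\ref{lem:shuffle}]
Averaging inside groups preserves the mean, which we may translate to $0$. Then $\sum_{i\ne j}\langle y_i,y_j\rangle=-\sum_i\|y_i\|^2\le0$. Fix a label, and let $G$ be the group with that label and $m$ its size. It contains each worker with probability $m/n$, and each pair of workers with some common probability $q\ge0$. Hence
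\[
\E\Big\|\sum_{i\in G}y_i\Big\|^2=\frac mn\sum_i\|y_i\|^2+q\sum_{i\ne j}\langle y_i,y_j\rangle\le m\,V(Y).
\]
This group contributes $\frac1{nm}\|\sum_{i\in G}y_i\|^2$ to $V(Y')$, which is at most $V(Y)/n$ in expectation. Sum over the $k$ groups.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:main}]
Let $\E_t$ denote expectation given all iterations before $t$. Drop the index $t$ from $X_t$, $\hat X_t$ and $g_{i,t}$, and put $u_i=x_i-\bar x$ and $\bar g=\avg g_i$. Since $\avg u_i=0$,
\[
V(\hat X)=V(X)-2\eta\avg\langle u_i,g_i\rangle+\eta^2\big(\avg\|g_i\|^2-\|\bar g\|^2\big).
\]
Add $L/2$ times this identity to \eqref{eq:descent}, taken at $x=\bar x$ and $g=\bar g$. The terms in $\|\bar g\|^2$ cancel, leaving the descent inequality for $\Psi$:
\begin{equation}\label{eq:psi}
\Psi(\hat X)\le\Psi(X)-\eta\avg\big\langle\nabla f(\bar x)+Lu_i,\ g_i\big\rangle+\tfrac{L\eta^2}2\avg\|g_i\|^2 .
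\end{equation}
By Jensen's inequality, every $\nabla f_i$ has norm at most $M$ everywhere, and so does $\nabla f$. Using $\E_tg_i=\nabla f_i(x_i)$ and $\avg\nabla f_i(\bar x)=\nabla f(\bar x)$, and then Cauchy--Schwarz and smoothness, we get
\begin{align}
&\E_t\avg\big\langle\nabla f(\bar x)+Lu_i,\ g_i\big\rangle\notag\\
&\qquad=\|\nabla f(\bar x)\|^2+\avg\big\langle\nabla f(\bar x),\nabla f_i(x_i)-\nabla f_i(\bar x)\big\rangle+L\avg\big\langle u_i,\nabla f_i(x_i)\big\rangle\notag\\
&\qquad\ge\|\nabla f(\bar x)\|^2-2LM\avg\|u_i\|.\label{eq:bias}
\end{align}
Apply Lemma~\ref{lem:shuffle} given $\hat X$, then \eqref{eq:psi} and \eqref{eq:bias}, and finally $2\eta M\|u_i\|\le\frac12\|u_i\|^2+2\eta^2M^2$:
\begin{align*}
\E_t\Phi(X_{t+1})\le\E_t\Psi(\hat X)
&\le\Psi(X)-\eta\|\nabla f(\bar x)\|^2+2\eta LM\avg\|u_i\|+\tfrac12\eta^2LM^2\\
&\le\Phi(X)-\eta\|\nabla f(\bar x)\|^2+\tfrac52\eta^2LM^2 .
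\end{align*}
We have $\Phi(X_0)=f(x_0)$ and $\Phi\ge f^\star$, so each $\E\Phi(X_t)$ is finite. Taking expectations and summing over $0\le t<T$ gives
\[
\eta\sum_{t=0}^{T-1}\E\|\nabla f(\bar x_t)\|^2\le f(x_0)-f^\star+\tfrac52T\eta^2LM^2 .
\]
Divide by $\eta T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The two terms on the right of \eqref{eq:main} are at most $\epsilon/4$ and $5\epsilon/8$.
\end{proof}

\section{A First Moment Is Not Enough}\label{app:moment}

This appendix only justifies the reading of Assumption 3. The proof above does not use it.

\begin{proof}[Proof of Proposition~\ref{prop:moment}]
Take $d=1$, $L=1$, $M=2$ and $0<\epsilon<1/16$. Let $\eta$ be given by \eqref{eq:rate}, and choose an even integer $T\ge1/\eta$. Let $f_i=f$ with $f'(x)=\max\{-1,\min\{1,x\}\}$, and start at the minimizer $x_0=0$. Then $f(x_0)=f^\star$, so the theorem admits this $T$. Let the stochastic gradients be $f'(x)+\xi$, where the samples $\xi$ are independent, equal $\pm2nT$ with probability $1/(4nT)$ each, and equal $0$ otherwise. These gradients are unbiased, and $\E|f'(x)+\xi|\le2$.

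Consider the event that exactly one of the $nT$ samples drawn at times $0\le t<T$ is nonzero, and that it is drawn at a time $s<T/2$. By Bernoulli's inequality, its probability is
\[
\frac{nT}2\cdot\frac1{2nT}\Big(1-\frac1{2nT}\Big)^{nT-1}\ge\frac18 .
\]
On this event all workers stay at $0$ up to time $s$, and $|\bar x_{s+1}|=2\eta T$. Afterwards the mean moves by at most $\eta$ per iteration. For $T/2\le t<T$ we therefore have $|\bar x_t|\ge\eta T\ge1$, and so $|f'(\bar x_t)|=1$. It follows that $\frac1T\sum_{t<T}\E|f'(\bar x_t)|^2\ge\frac1{16}>\epsilon$.
\end{proof}

\end{document}
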